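# Benign Overfitting in Multiclass Classification: The Roads Meet Before Exact Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Muthukumar and Thrampoulidis proved that the multiclass SVM, a one-vs-all SVM and the min-norm interpolating (MNI) classifier coincide on a $k$-class Gaussian mixture when $p\gtrsim k^3n\log(kn)+(kn)^{3/2}\|\mu\|$. They deduced that all three overfit benignly. We show that the classifiers agree well before they coincide. For orthogonal or simplex means, their weight vectors agree class by class up to relative error $O(\sqrt{(n+k\log n)/p})$. The constant is absolute, the signal strength is unrestricted, and anisotropic noise is allowed with $p$ replaced by the effective rank. For isotropic noise we determine the common test error, with its exact exponent and a sharp threshold for benign overfitting as $k\to\infty$. The condition $p/n\to\infty$ cannot be dropped: for $p\asymp n$, the SVM error can tend to $0$ while the MNI error tends to $1$. For orthogonal means, the multiclass SVM attains the optimal threshold as soon as $p\gtrsim(k+n/k)\,\mathrm{polylog}(n)$.

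## 1 Introduction

On separable data, gradient descent on the cross-entropy loss converges in direction to the multiclass SVM [SHN+18]. On the squared loss it converges to the MNI classifier. Wang, Muthukumar and Thrampoulidis [WMT21] found a deterministic condition under which these two classifiers and a one-vs-all (OvA) SVM are identical. For $n$ samples from a $k$-class isotropic Gaussian mixture in $\mathbb R^p$, they verified it when

$$p>Ck^3n\log(kn)+n-1\qquad\text{and}\qquad p>Ck^{1.5}n^{1.5}\|\mu\|. \tag{1}$$

Under (1), they bounded the test error by $(k-1)e^{-S^2/C}$, where $S^2=\|\mu\|^4/(\|\mu\|^2+kp/n)$. (This is the form derived in the proof of their Theorem 4.)

Condition (1) penalizes both many classes and a strong signal. Sharpening it can only go so far, because exact equality already fails below $p=2n\log n$ for two classes with no signal [ASH21]. We therefore bound the distance between the classifiers instead. The bound must hold for each class separately, since one bad weight vector can attract test points from every class.

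### 1.1 Our Contributions

- We give a deterministic condition under which the three classifiers are close for every class, with no loss in $k$ (Theorem 1).
- We verify it for Gaussian mixtures when $p\ge C(n+k\log n)$, for every signal strength. The result extends to anisotropic noise (Theorem 2).
- We control the multiclass SVM class by class down to $p\ge C(k+n/k)\log^{17}n$ (Theorem 3). Up to logarithms, the factor $k^3$ multiplying $n$ in (1) becomes $1/k$.
- We prove two-sided error bounds (Theorem 4). The error exponent is $S^2/4$, and benign overfitting has the sharp threshold $S^2=2\log k$. No learning rule has a lower threshold, and $p/n\to\infty$ is needed in general for equal accuracy (Section 5).

Our equivalence is approximate, and we treat only the mixture model. For growing $k$ we replace the incoherence assumption of [WMT21] by a spectral one. Section 4 shows that some such change is unavoidable.

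### 1.2 Related Work

**Exact equivalence.** Binary SVM and MNI solutions were shown to coincide in [MNS+21, HMX21, ASH21], and for mixtures in [WT22, CGB21, MNS21]. Binary error bounds for very strong signals appear in [HVZ25]. We use the multiclass dual variables introduced in [WMT21].

**Approximate equivalence.** Lai and Muthukumar [LM23] introduced approximate equivalence to the MNI for general convex losses, through a sensitivity analysis. They treat multiclass cross-entropy separately and recover the exact equivalence of [WMT21].

**Multiclass error analyses.** For fixed $k$ and $p\asymp n$, [TOS20] computes the errors of least squares and of class averaging, and proves that averaging is Bayes optimal. The formula $\mathcal E_k(S)$ below is theirs. Further fixed-$k$ asymptotics appear in [LSG+21, GMH27], and $S^2$ also governs clustering [GV19]. The works [SAS22, WS23] allow growing $k$, for the MNI under a different data model. We know of no earlier sharp analysis of the hard-margin multiclass SVM on mixtures with growing $k$.

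### 1.3 Organization

Section 2 fixes the model. Sections 3–5 state the results, Section 6 proves the theorems, and the appendix contains two concentration lemmas.

**Notation.** The letter $C$ denotes large absolute constants, and $c_0$ a sufficiently small one. *None of them depends on $k$.* The norm $\|\cdot\|$ is the Euclidean or operator norm. We write $A\approx_\theta B$ for $(1-\theta)B\preceq A\preceq(1+\theta)B$. We put $P=I_k-\frac1k\mathbf 1\mathbf 1^\top$, and $\bar\Phi$ is the standard Gaussian tail.

## 2 Problem setting

### 2.1 Data model

We condition on the labels $y_i\in[k]$. Class $c$ has index set $I_c$ and size $n_c\ge1$, and $m=n/k$. The features are $x_i=\mu_{y_i}+q_i$ with independent $q_i\sim\mathcal N(0,\Sigma)$. In matrix form $X=MY+Q$, where $Y\in\mathbb R^{k\times n}$ is one-hot. We normalize $\|\Sigma\|=1$ and put $d=\operatorname{tr}\Sigma$, so $d=p$ for isotropic noise.

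Let $\bar x_c$ be the centroid of class $c$, let $\bar X=[\bar x_1,\dots,\bar x_k]$, and let $r_i=x_i-\bar x_{y_i}$. The residuals $r_i$ are independent of $\bar X$. Put
$$G=\mathbb E\,\bar X^\top\bar X=M^\top M+d\operatorname{diag}(1/n_c).$$

**Assumption 1 (Centroid geometry).** We have $n_c\le2m$ for all $c$, and $G\approx_{\theta_0}G_0$, where for some $g>0$ either

- (a) $G_0$ is diagonal with entries in $[g,4g]$, or
- (b) $G_0=gP+g'(I-P)$ with $0<g'\le g$.

Case (a) covers orthogonal means with moderately unequal energies and class sizes, with $\theta_0=0$. For the error analysis we use a more symmetric setting.

**Assumption 2 (Nearly equal energy and priors).** We have $\Sigma=I_p$ and $|m/n_c-1|\le\theta_0\le\frac12$. Moreover, $M^\top M\approx_{\theta_0}\rho^2\big(P+\omega(I-P)\big)$ for some $\rho>0$ and $\omega\in[0,1]$.

Here $\omega=1$ gives nearly orthogonal means of norm about $\rho$, and $\omega=0$ gives a simplex equiangular tight frame. These are the two geometries in the error analysis of [WMT21]. Assumption 2 implies Assumption 1(b), and under it we set
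$$g=\rho^2+\frac{kp}{n},\qquad S=\frac{\rho^2}{\sqrt g}.$$

### 2.2 Classification algorithms and error

The **multiclass SVM** $W$, with rows $w_c$, minimizes $\|W\|_F$ subject to $(w_{y_i}-w_j)^\top x_i\ge1$ for all $i$ and all $j\ne y_i$. We set $W=0$ if this is infeasible.

The **MNI classifier** has rows $\tilde w_c$, the min-norm solutions of $\tilde w_c^\top x_i=1_{y_i=c}$. Its centered version $\hat w_c=\tilde w_c-\frac1k\sum_l\tilde w_l$ makes the same predictions.

The **simplex OvA-SVM** of [WMT21] has rows $w_c^{\rm OvA}$. Each minimizes $\|w\|$ subject to $w^\top x_i\ge1-1/k$ on $I_c$ and $w^\top x_i\le-1/k$ off $I_c$.

A classifier predicts the class with the largest score. Its error on a fresh point of class $c$ is $\mathbb P_{e|c}$. Our bounds hold for all $c$ simultaneously, so they also apply to the total error.

## 3 Equivalence of solutions

### 3.1 A key deterministic condition

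Let $x_1,\dots,x_n$ be linearly independent. We first measure the influence of the variation within class $c$.

Let $W^{[c]}$ be the multiclass SVM after class $c$ is replaced by the single point $\bar x_c$. Let $\Pi_c$ project onto the orthogonal complement of this reduced data set. Let $R_c=X_cO_c$, where $X_c$ holds the samples of class $c$ and the columns of $O_c$ are an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{n_c}$. With $\sigma_c$ the least singular value of $\Pi_cR_c$, define
$$\gamma_c^2=2\|R_c\|\,\|W^{[c]}R_c\|_F^2/\sigma_c^3,$$
and set $\gamma_c=0$ if $n_c=1$.

**Theorem 1.** *Let $g>0$, $0<\theta\le c_0$ and $a_1,\dots,a_k\in[\frac1{4g},\frac1g]$. Put $v_c=a_c\bar x_c-\frac1k\sum_la_l\bar x_l$. Suppose that $\|\bar x_c\|\le3\sqrt g$ and $\gamma_c\le\theta/\sqrt g$ for all $c$, and that either*

- *(a) $\|\tilde w_c-a_c\bar x_c\|\le\theta/(2\sqrt g)$ for all $c$, or*
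- *(b) $a_c=1/g$ and $\|\hat w_c-v_c\|\le\theta/\sqrt g$ for all $c$.*

*Then, for every $c$,*
$$\|w_c-\hat w_c\|+\|w_c^{\rm OvA}-\hat w_c\|\le C\theta/\sqrt g .$$

Since $\|\hat w_c-\hat w_j\|\ge1/\|\bar x_c\|\ge1/(3\sqrt g)$, the normal of every pairwise decision boundary has relative error $O(\theta)$. Conditions (a) and (b) say that the MNI weights nearly align with the centroids. This is an approximate form of the self-duality seen in neural collapse [PHD20].

### 3.2 Connection to effective overparameterization

From now on, $v_c=\bar XG_0^{-1}Pe_c$. This has the form required in Theorem 1.

**Theorem 2.** *Let Assumption 1 hold, and suppose*
$$\theta_1:=\theta_0+\sqrt{\frac{n+k\log n}{d}}\le c_0 .$$
*With probability at least $1-C/n$, for every $c$, each of $w_c$, $w_c^{\rm OvA}$ and $\hat w_c$ lies within $C\theta_1/\sqrt g$ of $v_c$.*

If the average class size is at least $\log n$, the dimension requirement is just $d\ge Cn$.

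### 3.3 Fewer features than samples

The MNI needs $p\ge n$. The multiclass SVM has $kp$ parameters, and it remains well behaved in much lower dimension.

**Theorem 3.** *Let Assumption 2 hold with $\omega=1$, and suppose*
$$\eta:=\theta_0+\sqrt{\frac{(k+n/k)\log n}{p}}\le\frac{c_0}{\log^8n}.$$
*With probability at least $1-C/n$, the data are separable and*
$$\max_c\|w_c-v_c\|\le C\eta^{1/8}\sqrt{\log n}\,/\sqrt g .$$

The relative error here is at most $C/\sqrt{\log n}$. We have not optimized the powers of $\eta$ and $\log n$.

## 4 Generalization bounds

For independent standard Gaussians $Z_j$, let
$$\mathcal E_k(s)=\mathbb P\Big(\max_{2\le j\le k}Z_j\ge Z_1+s\Big).$$
Call a linear rule *equivariant* if applying an orthogonal map to the features applies the same map to its weight vectors. All three algorithms are equivariant, so the next theorem combines with Theorems 2 and 3.

**Theorem 4.** *Let Assumption 2 hold with $S\ge1$, and let*
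$$\theta_0+\sqrt{k/p}+p^{-1/4}\sqrt{\log n}\le\theta\le c_0 .$$
*Fix an equivariant rule with rows $w_c$. Outside an event of probability $C/n$, the bound $\max_c\|w_c-v_c\|\le\theta/\sqrt g$ implies, for all $c$ and all $r>0$,*

$$\bar\Phi\Big(\frac{(1+C\theta)S}{\sqrt2}\Big)\le\mathbb P_{e|c}\le(k-1)\,\bar\Phi\Big(\frac{(1-C\theta)S}{\sqrt2}\Big), \tag{2}$$

$$\mathcal E_k\big(S+C\theta(S+r)\big)-2ke^{-r^2/2}\le\mathbb P_{e|c}\le\mathcal E_k\big(S-C\theta(S+r)\big)+2ke^{-r^2/2}. \tag{3}$$

**Incoherence alone is not enough.** Take $k\ge3$, $n_c=m$ and $\rho^2\ge kp/m$. Let $\mu_1=\rho e_1$ and $\mu_j=\rho(\delta e_1+\sqrt{1-\delta^2}\,e_j)$ for $j\ge2$, so the coherence is $\delta$. The vector $\delta\bar x_1-\frac1{k-2}\sum_{j\ge3}\bar x_j$ has inner product $\delta$ with $\hat w_1-\hat w_2$. With high probability, both it and $\bar x_2-\mu_2$ have norm $O(\rho/\sqrt k)$. Hence $\|\hat w_1-\hat w_2\|\ge\delta\sqrt k/(C\rho)$, and the MNI has $\mathbb P_{e|2}\ge\bar\Phi\big(C\rho/(\delta\sqrt k)\big)$. Since $S\asymp\rho$, no bound $ke^{-S^2/C}$ with absolute $C$ can hold under constant coherence.

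## 5 Conditions for benign overfitting

In this section $n\to\infty$, and Assumption 2 holds with $\theta_0\to0$ and $S\ge1$. Limits are in probability and uniform in $c$.

**Corollary 1.** *Consider any of the three classifiers when $p/(n+k\log n)\to\infty$, or the multiclass SVM under the hypotheses of Theorem 3.*

1. *For fixed $k$, $\mathbb P_{e|c}-\mathcal E_k(S)\to0$. Thus the error vanishes if and only if $S\to\infty$.*
2. *For $k\to\infty$, the error tends to $0$ if $\liminf S^2/(2\log k)>1$, and to $1$ if $\limsup S^2/(2\log k)<1$.*
3. *If $S^2/\log k\to\infty$, then $\log\mathbb P_{e|c}=-(1+o(1))S^2/4$.*

*Proof.* Theorem 4 applies with $\theta\to0$. For part 1, use (3) with $r=\theta^{-1/2}$. For part 2, use (3) with $r=2\sqrt{\log k}$, together with $\max_jZ_j/\sqrt{2\log k}\to1$. Part 3 follows from (2). ∎

The next result shows that these conclusions are tight. Its first part adapts the Bayes calculation of [TOS20] to growing $k$.

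**Proposition 1.** *Suppose $(k+\log n)/p\to0$.*

1. *Let $n_c=m$. For every learning rule, some means satisfying Assumption 2 with $\omega=1$ and $\theta_0=C\sqrt{(k+\log n)/p}$ give expected total error at least $\mathcal E_k((1+o(1))S)-o(1)$.*
2. *If $n/p\to\phi\in(0,1)$ and $S\sqrt{1-\phi}\ge2$, then the MNI obeys the conclusions of Corollary 1 with $S$ replaced by $S\sqrt{1-\phi}$.*

*Proof.* For part 1, draw $\mu_c\sim\mathcal N(0,\rho^2I/p)$ independently. By Lemma 1 (appendix), with probability $1-o(1)$ the assumption holds and $A=\rho^2\bar X/g$ has norm at most $s=(1+o(1))S$. Given the training data, a test point of class $c$ has law $\mathcal N(Ae_c,\sigma^2I)$ for some $\sigma\ge1$. This law can be generated from $z\sim\mathcal N(se_c,I_k)$ by adding independent Gaussian noise to $Az/s$. So the error is at least the Bayes error for $z$, which is $\mathcal E_k(s)$.

For part 2, let $\Pi$ project onto the orthogonal complement of the residuals. It is a uniformly random projection of rank $p'=p-n+k$, independent of $\bar X$. Since $k=o(p)$, the subspace Johnson–Lindenstrauss lemma gives $M^\top\Pi M\approx_{o(1)}(p'/p)M^\top M$ with high probability.

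Given $\Pi$, the vectors $\Pi\bar x_c$ are distributed as the centroids of a mixture in dimension $p'$. In that mixture, $\rho^2$, $g$ and $S^2$ are all multiplied by $p'/p$. The MNI is the min-norm interpolator of these $k$ projected centroids, which is an equivariant rule. By Lemma 1 and inequality (8) below, Theorem 4 applies to it with $\theta\to0$. ∎

For example, take $\theta_0=0$, $\omega=1$, $n/p\to\phi\in(0,1)$ and $\log^{18}n\le k\le n/\log^{18}n$. Suppose $S^2/(2\log k)$ converges to a number strictly between $1$ and $1/(1-\phi)$. Then **the SVM error tends to $0$ and the MNI error tends to $1$**. So no fixed ratio $p/n$ guarantees equal accuracy.

## 6 Proofs of main results

### 6.1 Proof of Theorem 1

**Argument sketch.** We first reduce complementary slackness to an approximate statement about the centroids. We then bound the average deviation from the MNI, the slack of each class, and finally the deviation of each row.

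Rescale the data so that $g=1$. In both cases $\|\hat w_c-v_c\|\le\theta$, and hence $\|\hat w_c\|\le7$. The KKT conditions give $w_j=\sum_i\beta_{ji}x_i$ with $\sum_j\beta_{ji}=0$. For $j\ne y_i$ we have $\beta_{ji}\le0$, and $\beta_{ji}=0$ unless the constraint $(i,j)$ is tight. Put
$$b_{jc}=\sum_{i\in I_c}\beta_{ji}=\langle w_j,\tilde w_c\rangle,\qquad\kappa_{jc}=\sum_{i\in I_c}\beta_{ji}\,w_j^\top r_i .$$
Note that $\sum_jb_{jc}=0$, and $b_{jc}\le0$ for $j\ne c$.

**Step 1: Within-class variation.** Let $h=\|W^{[c]}R_c\|_F$ and $F=-W^{[c]}R_c(\Pi_cR_c)^+$. The matrix $W^{[c]}+F$ annihilates $R_c$ and agrees with $W^{[c]}$ on the reduced data. It is therefore feasible for the full problem. Conversely, $W$ is feasible for the reduced problem, by averaging constraints. Since $W^{[c]}\Pi_c=0$, the projection inequality for convex sets gives
$$\|W-W^{[c]}\|_F^2\le\|W\|_F^2-\|W^{[c]}\|_F^2\le\|F\|_F^2\le h^2/\sigma_c^2 .$$
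It follows that $\|WR_c\|_F\le2\|R_c\|h/\sigma_c$.

Let $B_c=(\beta_{ji})_{j\in[k],\,i\in I_c}$. Then $(W-W^{[c]})\Pi_c=B_cO_c(\Pi_cR_c)^\top$, so $\|B_cO_c\|_F\le h/\sigma_c^2$. The number $\kappa_{jc}$ is the inner product of the $j$th rows of $B_cO_c$ and $WR_c$. By Cauchy–Schwarz,

$$\sum_j|\kappa_{jc}|\le\gamma_c^2\le\theta^2. \tag{4}$$

**Step 2: The average deviation.** Define
$$\Delta_j=w_j-\hat w_j,\qquad\tau_i=\Delta_{y_i}^\top x_i,\qquad D_{jc}=\Delta_j^\top\bar x_c,\qquad s_c=D_{cc}.$$
Feasibility says $\Delta_j^\top x_i\le\tau_i$, with equality when $\beta_{ji}\ne0$. Since $\sum_j\Delta_j=0$, we have $\tau_i\ge0$. Averaging over a class gives $D_{jc}\le s_c$ and $s_c\ge0$. Using $\hat w_j^\top r_i=0$, we obtain

$$\langle w_j,\Delta_j\rangle=\sum_i\beta_{ji}\tau_i,\qquad\sum_{i\in I_c}\beta_{ji}\tau_i=b_{jc}D_{jc}+\kappa_{jc}. \tag{5}$$

Summing the second identity over $j$ and using (4) gives

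$$\sum_{j\ne c}|b_{jc}|(s_c-D_{jc})\le\theta^2. \tag{6}$$

Summing the first gives $\sum_j\langle w_j,\Delta_j\rangle=0$. Therefore
$$\|\Delta\|_F^2=-\sum_c\langle\hat w_c,\Delta_c\rangle\le-\sum_ca_cs_c+\theta\sqrt k\,\|\Delta\|_F .$$
Since $a_c\ge1/4$, this yields

$$\|\Delta\|_F^2\le k\theta^2,\qquad\sum_cs_c\le k\theta^2. \tag{7}$$

**Step 3: The slack of each class.** Let $\delta=\max_j\|\Delta_j\|$ and $\varepsilon=\theta(1+\delta)$, so that $\theta\|w_j\|\le7\varepsilon$. We claim that $s_c\le C_1\varepsilon$ for a large absolute $C_1$.

Suppose not, and let $J=\{j:D_{jc}\ge s_c/2\}$, which contains $c$. By (6), every $J'\supseteq J$ satisfies
$$\sum_{j\in J'}b_{jc}=\sum_{j\notin J'}|b_{jc}|\le2\theta^2/s_c\le\varepsilon .$$

In case (a), $b_{jc}\ge a_c(1_{j=c}-1/k+D_{jc})-C\varepsilon$. Summing over $J$ gives $\varepsilon\ge|J|(s_c/8-C\varepsilon)$, a contradiction.

In case (b), use (7) to choose $l$ with $\|\Delta_l\|\le\theta$. Then $s_l\le3\theta$ and $|D_{lc}|\le3\theta$; in particular $l\ne c$. For every $j$,
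$$b_{jc}-b_{jl}=\langle w_j,\hat w_c-\hat w_l\rangle\ge1_{j=c}-1_{j=l}+D_{jc}-C\varepsilon .$$
Sum over $J'=J\cup\{l\}$, and note that $\sum_{j\in J'}b_{jl}\ge0$. This gives $\varepsilon\ge|J|(s_c/2-C\varepsilon)-C\varepsilon$, again a contradiction.

**Step 4: The deviation of each row.** We have $\beta_{ci}\tau_i\le0$ off $I_c$. So (4) and (5) give
$$\langle w_c,\Delta_c\rangle\le b_{cc}s_c+\theta^2 .$$
Since $b_{cl}\le0$ for $l\ne c$,
$$(1-\tfrac1k)b_{cc}\le\langle w_c,\hat w_c\rangle\le\langle v_c,\hat w_c\rangle+C(\theta+\delta)\le(1-\tfrac1k)a_c+\tfrac1k+C(\theta+\delta).$$
Also, $D_{cl}\le s_l$ and (7) imply
$$\langle\hat w_c,\Delta_c\rangle\ge a_cs_c-\theta^2-\theta\delta .$$
Subtract this from the first bound, and use $s_c/k\le\theta^2$ and Step 3. Maximizing over $c$ gives
$$\delta^2\le C\theta(\theta+\delta)(1+\delta).$$
For $\theta\le c_0$, this forces $\delta\le C\theta$.

Finally, let $\Delta'=w_c^{\rm OvA}-\hat w_c$. The vector $\hat w_c$ is feasible for the OvA problem, so $\langle w_c^{\rm OvA},\Delta'\rangle\le0$. The OvA constraints give $\langle v_c,\Delta'\rangle\ge0$. Thus $\|\Delta'\|^2\le-\langle\hat w_c,\Delta'\rangle\le\theta\|\Delta'\|$. ∎

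### 6.2 Proof of Theorem 2

We verify the hypotheses of Theorem 1 with $\theta=C\theta_1$.

**Alignment of the MNI.** If $A^\top A\approx_\theta B\succ0$ and $\theta\le1/2$, then

$$\|A(A^\top A)^{-1}z-AB^{-1}z\|=\|(A^\top A)^{-1/2}(B-A^\top A)B^{-1}z\|\le2\theta\sqrt{z^\top B^{-1}z}. \tag{8}$$

Lemma 1 gives $X^\top X\approx_{C\theta_1}K_0:=Y^\top M^\top MY+dI$. For $\beta=Y^\top\operatorname{diag}(1/n_c)\,\alpha$, we have
$$X\beta=\bar X\alpha,\qquad K_0\beta=Y^\top G\alpha,\qquad\beta^\top K_0\beta=\alpha^\top G\alpha .$$
In particular, $\bar X^\top\bar X\approx_{C\theta_1}G_0$, so $\|\bar x_c\|\le3\sqrt g$.

Apply (8) to the pairs $(X,K_0)$, $(\bar X,G)$ and $(\bar X,G_0)$. It shows that the min-norm interpolator of the targets $Y^\top z$ is within $C\theta_1(z^\top G_0^{-1}z)^{1/2}$ of $\bar XG_0^{-1}z$. Take $z=e_c$ in case (a) and $z=Pe_c$ in case (b). In each case $z^\top G_0^{-1}z\le1/g$, as required.

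**The quantities $\gamma_c$.** The matrix $R_c=Q_cO_c$ has independent $\mathcal N(0,\Sigma)$ columns and is independent of $(W^{[c]},\Pi_c)$. Since $\operatorname{tr}(\Pi_c\Sigma)\ge d-n$, Lemma 1 gives $\sqrt d/2\le\sigma_c\le\|R_c\|\le2\sqrt d$. Gaussian concentration gives
$$\|W^{[c]}R_c\|_F^2\le C(m+\log n)\|W^{[c]}\|_F^2 .$$
These bounds fail with probability at most $Cn^{-3}$ for each $c$. Finally, $\|W^{[c]}\|_F^2\le\sum_j\|\hat w_j\|^2\le Ck/g$. Hence $\gamma_c^2\le C(n+k\log n)/(dg)$. ∎

### 6.3 Proof of Theorem 3

**Argument sketch.** We cap the row norms, delete one class, and show that the class can be put back at almost the least possible cost. This bounds its row and shows that the caps are inactive. The main point is that a fresh direction violates few of the constraints left by the other classes. We prove this by a union bound over discretized thresholds, which is affordable because $kp\gg n$.

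We may assume $n$ is large. Put
$$L=4\sqrt{\log n},\qquad\delta=1/L,\qquad\epsilon=\eta^{1/4}.$$
Then $\epsilon L^4$ is at most a small constant. Each of $L/\sqrt g$, $L/\sqrt p$ and $\sqrt{k/p}$ is at most $4\eta$. Below, "with high probability" means with probability $1-O(n^{-3})$, which allows a union bound over the deleted class.

Multiply all weights by $\sqrt g$, so the required margin is $\sqrt g$. The *capped problem* adds the constraints $\|w_j\|\le2$. Call $f\in\mathbb R^n$ *$\nu$-small* if $f=Y^\top a+b$ with $a,b\ge0$, $\|a\|\le\nu\sqrt g$ and $\|b\|\le\nu\sqrt p$.

**Step 1: The average deviation.** Let $U=[u_1,\dots,u_k]$ be the orthonormal polar factor of $\bar X$. With high probability, $\|\bar X-\sqrt g\,U\|\le C\eta\sqrt g$ by Lemma 1, and $|u_j^\top r_i|\le L$ for all $i,j$ by independence. Then $(1+C\eta)PU^\top$ is feasible for the capped problem.

Averaging constraints shows that every feasible $W$ has $\langle W,P\bar X^\top\rangle\ge(k-1)\sqrt g$. Expanding the square, both the capped and the uncapped optimum satisfy

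$$\|W-PU^\top\|_F^2\le C\eta k. \tag{9}$$

If $k\le\eta^{-1/2}$, this proves the theorem. From now on, assume $1/k<\epsilon^2$.

**Step 2: Thresholds after deleting a class.** Fix $c$. In Steps 2 and 3, all sample and class indices, as well as $X$, $Y$ and $U$, refer to the data without class $c$. Let $W'$ be the capped optimum for these data, and set
$$t_i=w_{y_i}'^\top x_i-\sqrt g,\qquad\mathcal K=\{w:w^\top x_i\le t_i\text{ for all }i\}.$$
By (9) for these data, there is a set $J$ of at least $k/3$ classes with $\|w_j'-u_j\|\le C\epsilon$.

Take auxiliary independent variables $\chi_{jl}\sim\mathcal N(0,1/n_l)$. Then the variables $\xi_{ji}=u_j^\top r_i+\chi_{j,y_i}$ are independent standard Gaussians. With high probability, $|\xi_{ji}|\le L$ and $\sum_l\chi_{jl}^2\le C\eta^2g$ for all $i,j$.

For $j\in J$ and $i\in I_l$ with $l\ne j$, feasibility gives
$$t_i\ge w_j'^\top x_i=\xi_{ji}+(w_j'^\top\bar x_l-\chi_{jl})+(w_j'-u_j)^\top r_i .$$
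As a vector indexed by $l\ne j$, the middle term has norm at most $C\epsilon\sqrt g$. Applying Lemma 2(i) to the last term, we find $C\epsilon$-small vectors $f^{(j)}$ with

$$t_i\ge\xi_{ji}-f_i^{(j)}-\delta\qquad(j\in J,\ i\notin I_j). \tag{10}$$

Put $B=\max(1,p/g)$ and $\Lambda=\epsilon^2L^2Bg$. For a set $\mathcal T$ of samples, define
$$\operatorname{cost}(\mathcal T)=\sum_l\min(|\mathcal T\cap I_l|,B).$$
Let $t_i'$ be the least element of $(\delta\mathbb Z\cap[0,L])\cup\{\infty\}$ that is at least $t_i+3\delta$. Let $\mathcal T_j=\{i:\xi_{ji}>t_i'\}$, and write $f^{(j)}=Y^\top a+b$. By (10), each $i\in\mathcal T_j$ has $y_i=j$, $a_{y_i}>\delta$ or $b_i>\delta$. Hence

$$\operatorname{cost}(\mathcal T_j)\le B+BL^2\|a\|^2+L^2\|b\|^2\le C\Lambda\qquad(j\in J). \tag{11}$$

We now deduce that, with high probability,

$$\Psi(t'):=\sum_l\min\Big(\sum_{i\in I_l}\bar\Phi(t_i'),\,B\Big)\le C\Lambda. \tag{12}$$

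Let $N$ be a sum of independent indicators with mean $\nu$, and let $x=\min(\nu,B)$. Then $\mathbb Ee^{-\min(N,B)}\le e^{-x/4}$. Indeed, for $x\le2$ the left side is at most $1-(1-e^{-1})(1-e^{-x})$, and for $x>2$ it is at most $e^{-B}+e^{-(1-1/e)\nu}$.

So for a *fixed* grid vector $t'$ and a *fixed* set $J$, Markov's inequality gives
$$\mathbb P\Big(\sum_{j\in J}\operatorname{cost}(\mathcal T_j)\le\tfrac14|J|\Psi(t')-z\Big)\le e^{-z}.$$
There are at most $(L^2+2)^n2^k$ pairs $(t',J)$. Take $z=CnL^2$ and a union bound. With (11), this gives $\Psi(t')\le C\Lambda+CmL^2$. Since $mL^2\le16\eta^2p\le\Lambda$, we obtain (12).

**Step 3: A fresh direction is nearly feasible.** Rotate all the means by an independent Haar orthogonal matrix. This does not change the probability in the theorem. Condition on the other means, the other classes' samples and the $\chi_{jl}$, with the events above holding.

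Let $H$ be the orthogonal complement of $\{\mu_j,\bar x_j:j\ne c\}$. It has dimension $h\ge p-2k$. The conditional law of $\bar x_c$ is invariant under rotations of $H$. Multiplying the direction of $\Pi_H\bar x_c$ by a suitable independent radius therefore gives a vector $\zeta\sim\mathcal N(0,\Pi_H/h)$.

The component of $\mu_c$ in the span of the other means has norm at most $C\theta_0\rho$. Its remaining component has a uniformly random direction orthogonal to that span. Since $\dim H^\perp\le2k$, with high probability $\|\Pi_{H^\perp}\bar x_c\|\le C\eta\sqrt g$. Norm concentration then gives, again with high probability,

$$\|\bar x_c-\sqrt g\,\zeta\|\le C\eta\sqrt g,\qquad\big|\|\zeta\|-1\big|\le C\eta. \tag{13}$$

Fix $s\in[1,1+\delta^2]$ and let $\mathcal T=\{i:s\zeta^\top x_i>t_i-\delta\}$. The variable $s\zeta^\top x_i=s\zeta^\top r_i$ is a centered Gaussian. Its standard deviation is at most $1+2\delta^2$, by Lemma 2(i). We claim that
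$$\mathbb P(i\in\mathcal T)\le C\,\bar\Phi(t),\qquad t:=\min(t_i',L).$$
This is trivial if $t<5\delta$. Otherwise $t_i-\delta\ge t-5\delta$, so the probability is at most $\bar\Phi(t-7\delta)$. The claim follows because the Gaussian hazard rate is at most $L+1$ on $(-\infty,L]$.

Jensen's inequality and (12) now give $\mathbb E\operatorname{cost}(\mathcal T)\le C\Lambda$. So with probability at least $1/2$, we have both $\operatorname{cost}(\mathcal T)\le C\Lambda$ and $\max_is\zeta^\top x_i\le2L$.

On this event, let $a$ indicate the classes with $|\mathcal T\cap I_l|\ge B$, and let $b$ indicate the remaining points of $\mathcal T$. Then $Y^\top a+b$ is $C\epsilon L$-small. Here we use that $b=0$ if $B=1$, and $Bg=p$ otherwise. Choose distinct $j_1,j_2\in J$, so that every sample lies outside one of these two classes. By (10), for every $i$,
$$s\zeta^\top x_i\le t_i-\delta+f_i,\qquad f:=4L(Y^\top a+b)+f^{(j_1)}+f^{(j_2)}.$$
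The vector $f$ is $C\epsilon L^2$-small. Lemma 2(ii) provides $v$ with $\|v\|\le C\epsilon L^2$ and $\|X^\top v-f\|_\infty\le C\epsilon L^3\le\delta$. Thus $s\zeta-v\in\mathcal K$.

So the median of $\operatorname{dist}(s\zeta,\mathcal K)$ is at most $C\epsilon L^2$. This distance is $2$-Lipschitz in $\zeta$. Gaussian concentration gives, with high probability,

$$\operatorname{dist}(s\zeta,\mathcal K)\le C\epsilon L^2+2L/\sqrt h\le C_2\epsilon L^2, \tag{14}$$

where $C_2$ does not depend on $s$.

**Step 4: Putting the class back.** Let $w$ be the point of $\mathcal K$ nearest to $s\zeta$. The residuals of class $c$ are independent of $(w,W')$. So with high probability, $|(w-w_j')^\top r_i|\le4L$ for all $i\in I_c$ and $j\ne c$. Likewise $|w_j'^\top\zeta|\le2L/\sqrt h$. With (13) and (14), this gives
$$(w-w_j')^\top x_i\ge\sqrt g\,(s-C_3\epsilon L^2)\qquad(i\in I_c,\ j\ne c).$$
Choose $s=1+C_3\epsilon L^2$, which is at most $1+\delta^2$. Then $(W',w)$ is feasible for the full capped problem, and $\|w\|\le1+C\epsilon L^2$.

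Let $W^\circ$ be the full capped optimum. Deleting its $c$th row gives a feasible point of the reduced capped problem. Hence
$$\|w_c^\circ\|^2+\|W'\|_F^2\le\|W^\circ\|_F^2\le\|w\|^2+\|W'\|_F^2 .$$
So $\|w_c^\circ\|\le1+C\epsilon L^2<2$ for every $c$. All caps are inactive, and by convexity $W^\circ$ is the SVM solution $W$.

The rows of $W$ sum to zero, so averaging constraints gives $w_c^\top\bar x_c\ge(1-1/k)\sqrt g$. Therefore $\|w_c-\bar x_c/\sqrt g\|^2\le C\epsilon L^2$. Finally, $\|\bar x_c/\sqrt g-\sqrt g\,v_c\|\le2/\sqrt k\le2\epsilon$. Undoing the scaling completes the proof. ∎

### 6.4 Proof of Theorem 4

Put $f_j=w_j-v_j$, which is an equivariant function of the data. For weak signals, Cauchy–Schwarz is too crude to control $f_j^\top\mu_c$, so we use a change of measure. Note that $S\ge1$ implies $m\rho^2\ge\sqrt p\ge\theta^{-2}\log n$.

**Step 1: The signal.** Let $e=\mu_c/\|\mu_c\|$. Let $\mathbb P_0$ be the law of the data with means $(I-ee^\top)\mu_l$. It is invariant under rotations of a subspace that contains $e$ and has dimension at least $p-k$. Hence
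$$\mathbb P_0\big(|e^\top f_j|>x\|f_j\|\big)\le2e^{-(p-k)x^2/2}.$$
The likelihood ratio of the true law has second moment $\exp\big(\sum_ln_l(e^\top\mu_l)^2\big)\le e^{3m\rho^2}$ under $\mathbb P_0$. Take $x^2=Cm\rho^2/p$. By Cauchy–Schwarz, the same event has true probability at most $Cn^{-3}$. So with probability $1-C/n$, for all $j$ and $c$,
$$|f_j^\top\mu_c|\le C\rho\min\big(1,\sqrt{m\rho^2/p}\big)\|f_j\|\le CS\|f_j\| .$$
Assumption 2 and a Gaussian tail bound also give, for all $j\ne c$,
$$\big|(\bar x_c-\bar x_j)^\top\mu_c-\rho^2\big|\le C\theta_0\rho^2+C\rho\sqrt{\log n/m}\le C\theta\rho^2 .$$
If $\max_j\|f_j\|\le\theta/\sqrt g$, these two bounds yield

$$\big|\sqrt g\,(w_c-w_j)^\top\mu_c-S\big|\le C\theta S. \tag{15}$$

**Step 2: The test noise.** Lemma 1 gives $P\bar X^\top\bar XP\approx_{C\theta}gP$. By polar decomposition, there are orthonormal vectors $u_1,\dots,u_k$, with average $\bar u$, such that
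$$\sqrt g\,w_j=u_j-\bar u+h_j,\qquad\|h_j\|\le C\theta .$$
Thus $\sqrt g\,\|w_c-w_j\|=\sqrt2+O(\theta)$. Together with (15), a single competitor gives the lower bound in (2), and a union bound gives the upper bound.

For the test noise $q$, the variables $u_j^\top q$ are independent standard Gaussians. The term $\bar u^\top q$ is common to all scores. Moreover, $\max_j|h_j^\top q|\le C\theta r$ except with probability $2ke^{-r^2/2}$. Combining these facts with (15) proves (3). ∎

## 7 Conclusion and future work

For orthogonal or simplex means, the choice between cross-entropy and squared loss stops mattering to first order once $p\gg n+k\log n$, whatever the signal strength. When $p\asymp n$ and there are many classes, that choice can decide between vanishing error and complete failure. We leave open the best logarithmic factors in Theorem 3, its extension to simplex means, sharp error formulas for anisotropic noise, and the multinomial logistic model.

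## Appendix: Auxiliary lemmas

**Lemma 1.** *Let $A\in\mathbb R^{p\times N}$ be fixed. Let $Q$ have $N$ independent $\mathcal N(0,\Sigma)$ columns, where $\|\Sigma\|\le1$ and $d=\operatorname{tr}\Sigma\ge N+\log n$. With probability at least $1-Cn^{-3}$,*
$$(A+Q)^\top(A+Q)\approx_\theta A^\top A+dI,\qquad\theta=C\sqrt{(N+\log n)/d}.$$
*In particular, taking $N=k$, we have $\bar X^\top\bar X\approx_\theta G$.*

*Proof.* Let $\Pi$ project onto the range of $A$. Bernstein's inequality on a $1/4$-net of the sphere gives $\|Q^\top Q-dI\|\le C\sqrt{d(N+\log n)}$ and $\|\Pi Q\|\le C\sqrt{N+\log n}$. The cross term satisfies
$$2|v^\top A^\top Qv|\le\frac{\|\Pi Q\|}{\sqrt d}\big(\|Av\|^2+d\|v\|^2\big).$$
For the last claim, apply the result to $\bar X\operatorname{diag}(\sqrt{n_c})$. ∎

The next lemma is the dual form of a restricted eigenvalue bound of the type in [RWY10].

**Lemma 2.** *In the setting of Section 6.3, with or without one class deleted, the following hold with probability at least $1-Cn^{-3}$.*

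*(i) We have $\|r_i\|\le\sqrt p+CL$ for all $i$. For every $v$, there is $b\ge0$ with $\|b\|\le\sqrt p\,\|v\|$ and $|v^\top r_i|\le b_i+CL\|v\|$ for all $i$.*

*(ii) For every $\nu$-small $f$, there is $v$ with $\|v\|\le C\nu$ and $\|X^\top v-f\|_\infty\le CL\nu$.*

*Proof.* We use the matrix deviation inequality [LMPV17]. It states that for a standard Gaussian $p'\times n$ matrix $Z$ and a bounded set $T$ of Gaussian width $w(T)$, with probability at least $1-2e^{-u^2}$,
$$\sup_{\lambda\in T}\big|\|Z\lambda\|-\sqrt{p'}\|\lambda\|\big|\le C\Big(w(T)+u\sup_{\lambda\in T}\|\lambda\|\Big).$$
Take $T$ to be the $\ell_1$ ball and $u=L$. Apply the inequality to $Q$, and to the part of $Q$ orthogonal to the means. Let $R=[r_i]$. Centering $\lambda$ within classes does not increase $\|\lambda\|$ and at most doubles $\|\lambda\|_1$. So for all $\lambda$,

$$\|R\lambda\|\le\sqrt p\,\|\lambda\|+CL\|\lambda\|_1,\qquad\|X\lambda\|\ge\sqrt{p/2}\,\|\lambda\|-CL\|\lambda\|_1. \tag{16}$$

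For (i), taking $\lambda=e_i$ bounds $\|r_i\|$. Next let $b_i=(|v^\top r_i|-CL\|v\|)_+$ and $\lambda_i=b_i\operatorname{sign}(v^\top r_i)$. Then
$$\|b\|^2+CL\|v\|\|b\|_1=v^\top R\lambda\le\|v\|\big(\sqrt p\,\|b\|+CL\|b\|_1\big),$$
which gives $\|b\|\le\sqrt p\,\|v\|$.

For (ii), Lemma 1 gives $\sqrt g\,\|Y\lambda\|\le2\|\bar XY\lambda\|\le2\|X\lambda\|+2\|R\lambda\|$. Combining this with (16), for all $\lambda$,
$$\lambda^\top f\le\nu\big(\sqrt g\,\|Y\lambda\|+\sqrt p\,\|\lambda\|\big)\le C\nu\big(\|X\lambda\|+L\|\lambda\|_1\big).$$
The right side is the support function of the compact convex set $\{X^\top v+z:\|v\|\le C\nu,\ \|z\|_\infty\le CL\nu\}$. Hence $f$ belongs to this set. ∎
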